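# Pointwise Convergence and Divergence of Viscosity Forward-Backward Splitting for Motion Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the images produced by the two-step viscosity forward-backward method converge at almost every point. We consider uniform motion blur on the torus, with a scalar contraction and zero initial image. If the motion vector has an irrational coordinate, we construct a continuous solution of the $L^1$-regularized problem for which the iterates are uniformly bounded and converge in norm, but diverge almost everywhere. Without a penalty, convergence almost everywhere holds for all solvable problems exactly when the motion vector is rational. Otherwise the exact Weyl multiplier for the solution is $\log\log|m|$. Over all convex penalties the exact multiplier is $(\log\log|m|)^2$, provided that the motion vector is Diophantine, the step size is a constant less than one, the relaxation is constant and the viscosity parameters are harmonic.

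**MSC:** 47J25; 65J22; 42B25

**Keywords:** forward-backward algorithm; viscosity approximation; motion blur; almost everywhere convergence; Weyl multiplier

## 1. Introduction

A camera that moves during an exposure records an average of translates of the scene. With periodic boundary conditions, an image is an element of the real space $H=L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/\mathbb Z$. The blur with motion vector $v\in\mathbb R^d$ is

$$Rx(t)=\int_0^1x(t-\sigma v)\,d\sigma .$$

Given an observation $b\in H$ and a proper lower semicontinuous convex penalty $g$, the image is restored by solving

$$\min_{x\in H}\ \Phi(x),\qquad \Phi(x)=\tfrac12\|Rx-b\|^2+g(x). \tag{1.1}$$

Put $K=R^*R$. The solutions of (1.1) are the fixed points of the forward-backward operator

$$S_rx=\operatorname{prox}_{rg}(x-rKx+rR^*b),\qquad r>0 .$$

For $g=0$, iterating $S_r$ is Landweber's method. In 2004, Daubechies, Defrise and De Mol [1] proved norm convergence for $\ell_1$ penalties on coefficients in an orthonormal basis. Combettes and Wajs [2] studied general penalties.

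Recently, Kitkuan and Kumam [3] combined $S_r$ with a Mann step and a viscosity step. For the contraction $x\mapsto\kappa x$ and the initial image $x_1=0$, their method is

$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nS_{r_n}x_n,\\ x_{n+1}=\alpha_n\kappa x_n+(1-\alpha_n)S_{r_n}y_n,\quad n\ge1.\end{cases} \tag{1.2}$$

They apply it to deblurring with an $\ell_1$ penalty on the pixel values, taking $\kappa=1/8$, $\beta_n=0.1$ and $\alpha_n=1/(10n+1)$. Their theorems concern convergence in norm, while their restorations are also inspected locally, through crops and similarity maps. This suggests the following question.

*Does the restored intensity $x_n(t)$ converge at almost every point $t$?*

Let $z$ be the solution of (1.1) of least norm. Under the conditions on the parameters in Definition 2.1, we prove the following.

1. For every $v\notin\mathbb Q^d$ and $g=\lambda\|\cdot\|_1$, $\lambda\ge0$, the iterates can diverge almost everywhere. This happens for a continuous $z$ with $\sum W(|m|)|\hat z(m)|^2<\infty$, where $W=o(\log\log)$ is any prescribed nondecreasing weight (Theorem 3.3).
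2. For $g=0$, the iterates converge almost everywhere if this sum is finite for $W=\log\log$. If $v\in\mathbb Q^d$, no condition on $z$ is needed (Theorem 3.4).
3. For Diophantine $v$ and the special parameters (4.1), the weight $(\log\log)^2$ suffices for every convex penalty, and no weight of smaller order does (Corollary 4.3).

To our knowledge, this question has not been studied for motion blur, even for Landweber's method. Johnstone and Raimondo [4] showed that the arithmetic of the blur length governs mean square estimation rates. Stein's pointwise theorem [5] concerns operators that contract $L^1$ and $L^\infty$, whereas $Id-rK$ has norm $1+r$ on these spaces when $v\neq0$. Burkholder [6] obtained divergence for a specially constructed self-adjoint contraction. Here the operator is prescribed. Gaposhkin [7] found a spectral condition of order $(\log\log)^2$ for linear ergodic averages. Theorem 3.4 shows that for motion blur the square can be removed, with no loss from small divisors. Theorem 4.1 extends a condition of Gaposhkin's type to a nonlinear iteration.

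Two borrowed ideas are central. The counterexample orders a tree of functions as Nikishin and Ul'yanov [8] did for the Haar system and Karagulyan [9] did for directional Hilbert transforms. We must realize this order by eigenvalues of $K$, control the frequencies, and keep every iterate nonnegative. The positive result uses the comparison of frequency annuli with dyadic martingales that underlies the $\sqrt{\log N}$ maximal bounds in [10, 11].

## 2. Preliminaries

The norm of $H$ is $\|\cdot\|$, and $\hat x(m)$, $m\in\mathbb Z^d$, are the Fourier coefficients of $x$. The *spectrum* of $x$ is the support of $\hat x$. The operator $K$ is the Fourier multiplier

$$s(m)=\frac{\sin^2(\pi m\cdot v)}{(\pi m\cdot v)^2},$$

with $s(m)=1$ if $m\cdot v=0$. By strict convexity, all solutions of (1.1) have the same image under $R$. Hence a solution on whose spectrum $s>0$ is the solution of least norm.

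A *weight* is a nondecreasing function $W:[0,\infty)\to[0,\infty)$. We write

$$H_W=\Big\{x\in H:\sum_mW(|m|)|\hat x(m)|^2<\infty\Big\},\qquad \mathcal L(u)=\log\log(16+u).$$

A weight $W$ is an *exact Weyl multiplier* for a class of problems if $z\in H_W$ implies $x_n\to z$ almost everywhere, and this implication fails for every weight that is $o(W)$. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** Fix $\bar r\in(0,2)$. The parameters of (1.2) are *admissible* if

- (i) $\kappa\in[0,1)$ and $\alpha_n,\beta_n\in[0,1]$;
- (ii) $\lim_{n\to\infty}\alpha_n=0$;
- (iii) $0<\inf_nr_n\le\sup_nr_n\le\bar r$.

The choice $\alpha_n=\beta_n=0$, which gives the ordinary forward-backward method, is allowed.

**Definition 2.2.** Let $\mathcal P$ be the set of finite products $P(s)=\prod_i(1-t_is)$ with $0\le t_i\le\bar r$. Put $T(P)=\sum_it_i$.

Fix $c\in(0,1]$ such that $|1-u|\le e^{-cu}$ on $[0,\bar r]$. For $P\in\mathcal P$, $T=T(P)$ and $s\in[0,1]$, the product rule gives

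$$|P(s)|\le e^{-cTs},\qquad |1-P(s)|\le Ts,\qquad |sP'(s)|\le e^2\,Ts\,e^{-cTs}\le C. \tag{2.1}$$

We need four known facts. The first follows from the Hopf–Dunford–Schwartz maximal theorem, since a resolvent is an average of ergodic means.

**Lemma 2.3.** [12] *Let $(e^{-\tau D})_{\tau\ge0}$ be a strongly continuous semigroup of convolutions with symmetric probability measures on $\mathbb T^d$. Then $\big\|\sup_{u>0}|(Id+uD)^{-1}f|\big\|\le C\|f\|$, with an absolute constant $C$.*

**Lemma 2.4.** [13] *Let $2\le p<\infty$ and let $j$ be the normalized duality mapping of $\ell_p$. Then*
$$\|x+y\|_{\ell_p}^2\le\|x\|_{\ell_p}^2+2\langle y,j(x)\rangle+(p-1)\|y\|_{\ell_p}^2 .$$

**Lemma 2.5.** (Rademacher–Menshov; see [14]) *If $U_0,\dots,U_{2^k}\in H$ and $\|U_j-U_i\|^2\le a_i-a_j$ for $i<j$, then*
$$\big\|\max_j|U_j-U_0|\big\|^2\le(k+1)^2(a_0-a_{2^k}).$$

*Proof.* Write $U_j-U_0$ as a sum of increments over dyadic intervals of distinct lengths. Apply the Cauchy–Schwarz inequality and then sum over all dyadic intervals. ∎

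**Lemma 2.6.** *If $\liminf\|h_n\|=0$ and $\sum(\|h_n\|+\|h_{n-1}\|)\|h_n-h_{n-1}\|<\infty$, then $h_n\to0$ almost everywhere.*

*Proof.* We have $\sum\|h_n^2-h_{n-1}^2\|_1<\infty$, so $h_n^2$ converges almost everywhere. The limit is zero by Fatou's lemma. ∎

## 3. Algorithm and convergence analysis

Given admissible parameters, define random polynomials $P_n\in\mathcal P$ by $P_1=1$ and the independent moves

$$P_{n+1}(s)=\begin{cases}1&\text{with probability }(1-\kappa)\alpha_n\quad\text{(reset)},\\ P_n(s)&\text{with probability }\kappa\alpha_n,\\ (1-r_ns)(1-\beta_nr_ns)P_n(s)&\text{with probability }1-\alpha_n\quad\text{(advance)}.\end{cases}$$

Put $T_n=T(P_n)$, so that $T_{n+1}\le T_n+4$. For $z\in H$, let $\mathcal C(z)$ be the convex hull of $\{z-P(K)z:P\in\mathcal P\}$. This set contains $0$ and is invariant under $x\mapsto x+rK(z-x)$ for $0\le r\le\bar r$.

**Lemma 3.1.** *The following statements hold.*

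- (i) *If $S_rx=x+rK(z-x)$ for all $x\in\mathcal C(z)$ and $0<r\le\bar r$, then $x_n=z-\mathbb EP_n(K)z$.*
- (ii) *$\mathbb EP_n(s)\to0$ for every $s\in(0,1]$.*
- (iii) *For every $\delta>0$ there is $\Lambda\geq1$ such that, for every $\tau\ge1$, some $n$ satisfies $\mathbb P(\tau/\Lambda\le T_n\le\Lambda\tau)\ge1-\delta$.*

*Proof.* (i) By induction, $x_n,y_n\in\mathcal C(z)$ and
$$z-x_{n+1}=(1-\kappa)\alpha_nz+\big[\kappa\alpha_nId+(1-\alpha_n)(Id-r_nK)(Id-\beta_nr_nK)\big](z-x_n).$$
This is the recursion satisfied by $\mathbb EP_n(K)z$.

(ii) For fixed $k$, the last $k$ moves are all advances with probability tending to one. Hence $T_n\to\infty$ in probability, and (2.1) applies.

(iii) Choose an integer $k\geq1$ with $1/k+e^{-(1-\kappa)k}\le\delta$. Divide the positive integers into consecutive intervals $I_1,I_2,\dots$ of length $k^2\lceil\tau\rceil$. Since $\alpha_n\to0$, there is a first $j$ with $\sum_{i\in I_j}\alpha_i\le k$. Some subinterval $I\subset I_j$ of length $\lceil\tau\rceil$ has $\sum_{i\in I}\alpha_i\le1/k$. Let $n=1+\max I$.

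With probability at least $1-1/k$, all moves in $I$ are advances, and then $T_n\ge\tau\inf_i r_i$. If $j>1$, a reset occurs in $I_{j-1}$ with probability at least $1-e^{-(1-\kappa)k}$. In that event, and also when $j=1$, we have $T_n\le8k^2\lceil\tau\rceil$. ∎

The next lemma gives a uniformly small function whose error becomes large at most points, at a time that depends on the point.

**Lemma 3.2.** *Let $d=1$ and let $v=\theta$ be irrational. Let $q$ run through the sufficiently large denominators of the continued fraction convergents of $\theta$. There are real trigonometric polynomials $F_q$, measurable sets $E_q\subset\mathbb T$, and numbers $\epsilon_q\to0$, $\Lambda_q\to\infty$ such that, for all $P\in\mathcal P$ and $T=T(P)$:*

- (i) *$F_q$ has spectrum in $\{q^2\le|m|\le q^3\}$, $\|F_q\|_\infty\le\epsilon_q$ and $\|F_q\|^2\le2/\log\log q$;*
- (ii) *$\|F_q-P(K)F_q\|_\infty\le Tq^{-5}$;*
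- (iii) *$\|P(K)F_q\|_\infty\le1+\epsilon_q$, and $\|P(K)F_q\|_\infty\le\epsilon_q$ if $T\notin[q^4,q^9]$;*
- (iv) *$|E_q|\ge1-\epsilon_q$, and for each $t\in E_q$ there is $\tau\in[q^5,q^8]$, independent of $P$, such that $P(K)F_q(t)\le-\frac12+\epsilon_q$ whenever $\tau/\Lambda_q\le T\le\Lambda_q\tau$.*

*Proof.* Let $M$ be the largest integer such that
$$Q^{NM+2}\le q,\qquad\text{where } N=2^M,\quad Q=2^N .$$
Then $\log\log q\sim M\log4$, so $M\ge\frac12\log\log q$ for large $q$. Also $Q^N=q^{o(1)}$. All error terms below are uniform in $P$ and $t$.

**Step 1.** We attach frequencies to a binary tree.

Let $\omega$ be a word in the letters $\pm1$ of length $|\omega|\le M$, and let $\omega|k$ be its prefix of length $k$. Words of length $M$ are called *leaves* and are denoted by $\zeta$. Put
$$\rho(\omega)=2^{M-1}+\sum_{i=1}^{|\omega|}\omega_i2^{M-1-i},\qquad s_\omega=\theta^{-2}q^{-6}Q^{-2\rho(\omega)}=q^{-6+o(1)} .$$
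For $|\omega|<M$, the number $\rho(\omega)$ is an integer in $[1,N-1]$. For a leaf, $\rho(\zeta)\in\frac12+\mathbb Z$, and $\rho(\zeta)-\rho(\zeta|k)$ has the sign of $\zeta_{k+1}$.

For $|\omega|<M$, define
$$\eta_\omega=Q^{N(|\omega|-M)},\qquad l_\omega=q^3Q^{\rho(\omega)}\eta_\omega .$$
Then $Q^2/q\le\eta_\omega\le1/Q$ and $Q^3q^2\le l_\omega\le q^3/Q$. Both numbers increase by a factor of at least $Q$ when a letter is appended.

We have $|\theta-a/q|<q^{-2}$ for some $a$ coprime to $q$. So any $q$ consecutive multiples of $\theta$ come within $2/q$ of every point of $\mathbb T$. Choose integers $p_\omega$ with
$$|p_\omega-l_\omega|\le q\le l_\omega/Q,\qquad \operatorname{dist}(p_\omega\theta-\eta_\omega,\mathbb Z)\le2/q\le\eta_\omega/Q. \tag{3.1}$$

**Step 2.** We construct approximate eigenfunctions of $K$.

Let $\chi$ be the Fejér mean of order $N$ of $\operatorname{sgn}\sin2\pi t$. It has degree at most $N$ and mean zero, and $|\chi|\le1$. Parseval's identity gives $1-\|\chi\|^2\le CM/N$. Define $w_\varnothing=1$ and, for $|\omega|<M$,
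$$w_{\omega\pm}(t)=w_\omega(t)\frac{1\pm\chi(p_\omega t)}2,\qquad f_\omega(t)=w_{\omega+}(t)-w_{\omega-}(t)=w_\omega(t)\chi(p_\omega t).$$
The functions $w_\omega$ of any fixed length form a nonnegative partition of unity. Hence $\sum_\omega|f_\omega|\le M$.

Every frequency of $f_\omega$ has the form
$$m=np_\omega+\sum_{k<|\omega|}n_kp_{\omega|k},\qquad 1\le|n|\le N,\quad |n_k|\le N .$$
By (3.1) and the growth along a branch,
$$m=nl_\omega(1+O(N/Q)),\qquad m\theta\equiv n\eta_\omega(1+O(N/Q))\pmod 1 .$$
Thus $q^2\le|m|\le q^3$. Since $|n\eta_\omega|\le N/Q$, the factor $n$ cancels in the multiplier:
$$s(m)=s_\omega(1+O(N/Q)). \tag{3.2}$$

Let $A=\sum_\omega\sum_m|\hat f_\omega(m)|$. Then $A\le N(2N)^M$, so $AN/Q\to0$ and $A\le q^{o(1)}$. By (2.1) and (3.2),
$$\sum_\omega\|P(K)f_\omega-P(s_\omega)f_\omega\|_\infty\le CAN/Q=o(1). \tag{3.3}$$

**Step 3.** We define $F_q$ and prove (i)–(iii).

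A relation $\sum_kn_kp_{\zeta|k}=0$ with integers $|n_k|\le2N$ forces all $n_k$ to vanish. Therefore the following integrals factor:
$$\int w_\zeta=2^{-M},\qquad \int w_\zeta^2=2^{-M}\Big(\frac{1+\|\chi\|^2}2\Big)^M=2^{-M}(1-o(1)). \tag{3.4}$$
Each $w_\omega$ is the sum of the $w_\zeta$ over the leaves extending $\omega$. So, for any set $\mathcal U$ of words of length less than $M$,
$$\sum_{\omega\in\mathcal U}f_\omega=\sum_\zeta w_\zeta\sum_{k:\ \zeta|k\in\mathcal U}\zeta_{k+1}. \tag{3.5}$$

Let $h=\lceil M^{2/3}\rceil$. Call a word *good* if all its partial sums have absolute value less than $h$. Let $\mathcal T$ be the set of good words of length less than $M$, and put
$$F_q=\frac1M\sum_{\omega\in\mathcal T}f_\omega .$$
For $\mathcal U=\mathcal T$, the inner sum in (3.5) is a simple random walk of at most $M$ steps, stopped on reaching $\pm h$. It is bounded by $h$, and its mean square over the leaves is at most $M$. Hence $\|F_q\|_\infty\le h/M$. Jensen's inequality and (3.4) give $\|F_q\|^2\le1/M$. This proves (i).

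By (2.1) and (3.2), $\|F_q-P(K)F_q\|_\infty\le TAq^{-6+o(1)}$, which gives (ii). The first part of (iii) follows from (3.3) and $\sum|f_\omega|\le M$. For $T<q^4$, the second part follows from (i) and (ii). For $T>q^9$, (2.1) gives $\|P(K)F_q\|_\infty\le Ae^{-cq^2}$.

**Step 4.** We prove (iv).

By Kolmogorov's inequality, the proportion of good leaves is at least $1-M/h^2$. By (3.4),
$$1\ge\int\max_{\zeta\text{ good}}w_\zeta\ge\int\sum_{\zeta\text{ good}}w_\zeta^2=1-o(1).$$
So there is a set $E_q$ of measure $1-o(1)$ such that each $t\in E_q$ has a good leaf $\zeta$ with $w_\zeta(t)\ge1-o(1)$.

Put $\tau=1/s_\zeta$ and $\Lambda_q=\sqrt Q$, and suppose that $\tau/\Lambda_q\le T\le\Lambda_q\tau$. Let $|\omega|<M$. If $\rho(\omega)<\rho(\zeta)$, then $s_\omega\ge Qs_\zeta$ and $|P(s_\omega)|\le e^{-c\sqrt Q}$. Otherwise $s_\omega\le s_\zeta/Q$ and $|1-P(s_\omega)|\le Q^{-1/2}$. By (3.3) and then (3.5),
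$$P(K)F_q(t)=\frac1M\sum_{\omega\in\mathcal T,\ \rho(\omega)>\rho(\zeta)}f_\omega(t)+o(1)=-\frac{\#\{k:\zeta_k=-1\}}M+o(1).$$
A good leaf has at least $(M-h)/2$ negative letters. Taking $\epsilon_q\to0$ larger than all the errors completes the proof. ∎

We can now state the main result. The same image $z$ works for every admissible choice of parameters.

**Theorem 3.3.** *Let $v\notin\mathbb Q^d$, let $0<\epsilon<1$, and let $W=o(\mathcal L)$ be a weight. There is a continuous $z\in H_W$ with $\|z-1\|_\infty\le\epsilon$ that has the following property. Let $\lambda\ge0$, $g=\lambda\|\cdot\|_1$ and $b=Rz+\lambda$. Then $z$ is the solution of (1.1) of least norm, and for all admissible parameters the sequence (1.2) satisfies:*

- (i) *$0\le x_n\le3$, and $x_n\to z$ in $L^p$ for every $1\le p<\infty$;*
- (ii) *$\limsup_{n\to\infty}x_n(t)\ge z(t)+\frac14$ for almost every $t$.*

*In particular, $\{x_n(t)\}$ diverges for almost every $t$.*

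*Proof.* Some coordinate $\theta$ of $v$ is irrational. By using functions of that coordinate only, we reduce to $d=1$.

**Step 1.** We define $z$.

Choose denominators $q_j$ with $q_{j+1}>q_j^3$, and write $F_j,E_j,\epsilon_j$ for the objects of Lemma 3.2. Take the $q_j$ so large that
$$\sum_j\epsilon_j\le\min\{\epsilon,\tfrac1{10}\},\qquad\sum_jq_j^{-5}\le c,\qquad\sum_j\frac{W(q_j^3)}{\log\log q_j}<\infty .$$
Put $F=\sum_jF_j$ and $z=1+F/2$. The series converges uniformly and its terms have disjoint spectra. So $z$ is continuous, $z\in H_W$ and $\|z-1\|_\infty\le\epsilon$.

We have $R^*b=Kz+\lambda$. Since $z>0$, the constant function $\lambda$ belongs to $\partial g(z)$, and $z$ solves (1.1). It has least norm because $s>0$ on its spectrum.

**Step 2.** We prove (i).

Let $P\in\mathcal P$ and $T=T(P)$. The intervals $[q_j^4,q_j^9]$ are disjoint, so Lemma 3.2 gives $\|F-P(K)F\|_\infty\le\min\{\frac65,cT\}$. On the other hand,
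$$2\ge1-P(1)\ge1-e^{-cT}\ge\tfrac35\min\{1,cT\}.$$
Since $z-P(K)z=1-P(1)+\frac12(F-P(K)F)$, every element of $\mathcal C(z)$ takes values in $[0,3]$.

The operator $\operatorname{prox}_{rg}$ is pointwise soft thresholding at level $r\lambda$. For $x\in\mathcal C(z)$, the function $x'=x+rK(z-x)$ is nonnegative. Hence
$$S_rx=\operatorname{prox}_{rg}(x'+r\lambda)=x'.$$
By Lemma 3.1(i) and (ii), $x_n=z-\mathbb EP_n(K)z\in\mathcal C(z)$ and $x_n\to z$ in $H$. Uniform boundedness gives convergence in every $L^p$, $p<\infty$.

**Step 3.** We prove (ii).

By the Borel–Cantelli lemma, almost every $t$ lies in $E_j$ for all large $j$. Fix such a $t$, with the corresponding numbers $\tau_j$. Fix $\delta\in(0,1)$, and let $\Lambda$ and $n_j$ be given by Lemma 3.1(iii) for $\tau=\tau_j$. Then $n_j\to\infty$, because $T_n\le4n$.

Suppose that $\tau_j/\Lambda\le T(P)\le\Lambda\tau_j$. For large $j$ we have $T(P)\in[q_j^4,q_j^9]$, and Lemma 3.2(iv) gives
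$$P(K)z(t)\le P(1)-\tfrac14+\tfrac12\epsilon_j+\tfrac12\sum_{i\ne j}\|P(K)F_i\|_\infty .$$
The $i$th term of the sum is at most $\epsilon_i$. For fixed $i$ it tends to zero as $j\to\infty$, uniformly over these $P$, by (2.1). Hence $P(K)z(t)\le-\frac14+o(1)$. For every other $P$, Step 2 gives $P(K)z\le z\le2$. Taking expectations,
$$x_{n_j}(t)-z(t)\ge\tfrac14(1-\delta)-2\delta-o(1).$$
Letting $\delta\to0$ proves (ii). By (i), a subsequence converges to $z$ almost everywhere, so the whole sequence diverges almost everywhere. ∎

For $g=0$, the restriction on $W$ in Theorem 3.3 is sharp.

**Theorem 3.4.** *For every $v\in\mathbb R^d$ and every real trigonometric polynomial $f$,*
$$\Big\|\sup_{P\in\mathcal P}|P(K)f|\Big\|^2\le C\sum_m\mathcal L(|m\cdot v|)\,|\hat f(m)|^2, \tag{3.6}$$
*where $C$ depends only on $\bar r$. If $v\in\mathbb Q^d$, then $\mathcal L$ may be replaced by $1$, with $C$ depending also on $v$.*

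*Consequently, let $g=0$, let the parameters be admissible, and suppose that (1.1) is solvable, with least norm solution $z$. If $v\in\mathbb Q^d$ or $z\in H_{\mathcal L}$, then $x_n\to z$ almost everywhere.*

*Proof.* Write $\xi=m\cdot v$ and $J_j=(Id+4^jK)^{-1}$ for $j\in\mathbb Z$.

**Step 1.** We reduce (3.6) to a bound for $\sup_j|J_jf|$, by the Mellin transform method of [15].

The case $T(P)=0$ is trivial. Let $4^j\le T=T(P)<4^{j+1}$ and $\psi(s)=P(s)-(1+4^js)^{-1}$. Then $\psi(0)=0$, and (2.1) gives
$$|\psi(s)|+|s\psi'(s)|\le C\min\{Ts,(Ts)^{-1}\},\qquad 0<s\le1 .$$
So $u\mapsto\psi(e^{-|u|})$ has norm at most $C$ in the Sobolev space $H^1(\mathbb R)$. By Fourier inversion, $\psi(s)=\int\mu(\tau)s^{i\tau}d\tau$ on $(0,1]$, where $\int|\mu|^2(1+\tau^2)\,d\tau\le C$. Setting $K^{i\tau}=0$ on $\ker K$, we obtain
$$|P(K)f-J_jf|\le C\Big(\int_{\mathbb R}|K^{i\tau}f|^2\frac{d\tau}{1+\tau^2}\Big)^{1/2}.$$
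The right side does not depend on $P$ and has norm at most $C\|f\|$.

**Step 2.** We treat $v\in\mathbb Q^d$.

Now $\sin^2\pi\xi$ takes finitely many values. Split $f$ according to these values, with the frequencies $\xi=0$ as a separate part. On a part where $\sin^2\pi\xi=0$, each $J_j$ is a scalar in $(0,1]$. On a part where $\sin^2\pi\xi=a>0$, its multiplier is
$$1-\big(1+4^{-j}a^{-1}(\pi\xi)^2\big)^{-1}.$$
Lemma 2.3, applied to the heat semigroup in the direction $v$, gives the required bound.

**Step 3.** For general $v$, we estimate one frequency band.

Write $f=\sum_{a\ge0}f_a$, where $f_0$ has spectrum in $|\xi|<\frac12$, and $f_a$ has spectrum in $2^{a-2}\le|\xi|<2^{a-1}$ for $a\ge1$. On the spectrum of $f_0$ we have $s\ge4/\pi^2$. Thus
$$\big\|\sup_j|J_jf_0|\big\|\le\|f_0\|+\sum_{j<0}\|J_jf_0-f_0\|+\sum_{j\ge0}\|J_jf_0\|\le C\|f_0\|,$$
and we may assume that $f_0=0$.

Let $\Delta f=\frac14(2f-f(\cdot+v)-f(\cdot-v))$. Its multiplier is $\sin^2\pi\xi$, and $e^{-\tau\Delta}$ is the semigroup of a symmetric random walk. So Lemma 2.3 applies to $J'_j=(Id+4^j\Delta)^{-1}$. It therefore suffices to bound
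$$Y=\sum_aY_a,\qquad Y_a=(J_jf_a-J_j'f_a)_{j\in\mathbb Z},$$
in $L^2(\ell_\infty)$.

For $0<u\le u'\le4^ku$, telescoping gives
$$\sum_j\big|(1+4^ju)^{-1}-(1+4^ju')^{-1}\big|^2\le\sum_j\big((1+4^ju)^{-1}-(1+4^{j+k}u)^{-1}\big)=k. \tag{3.7}$$
On the spectrum of $f_a$ we have $s\le\sin^2\pi\xi\le4^{a+1}s$. Hence $\|Y_a\|_{L^2(\ell_2)}\le C\sqrt a\,\|f_a\|$.

On the same spectrum, $s$ and $4^{-a}\sin^2\pi\xi$ agree within a factor $4$. By (3.7), $\sum_j\|J_jf_a-J'_{j-a}f_a\|^2\le\|f_a\|^2$. Together with Lemma 2.3, this gives $\|Y_a\|_{L^2(\ell_\infty)}\le C\|f_a\|$. By Hölder's inequality,
$$\|Y_a\|_{L^2(\ell_p)}\le Ca^{1/p}\|f_a\|,\qquad 2\le p<\infty. \tag{3.8}$$

**Step 4.** We sum the bands, letting $p$ increase with the scale.

For a function $Z$ on $\mathbb T^d$, put $\tilde Z(t,\sigma)=Z(t+\sigma v)$ on $\mathbb T^d\times[0,1)$. This preserves all $L^2(\ell_p)$ norms. Let $\mathbb E_i$ average in $\sigma$ over dyadic intervals of length $2^{-i}$. Put $D_0=\mathbb E_0$, $D_i=\mathbb E_i-\mathbb E_{i-1}$ and $p_i=2+\log(1+i)$.

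The linear term in Lemma 2.4 integrates to zero for a martingale difference, and the $\ell_p$ norm decreases with $p$. Therefore
$$\|\mathbb E_i\tilde Y\|^2_{L^2(\ell_{p_i})}\le\|\mathbb E_{i-1}\tilde Y\|^2_{L^2(\ell_{p_{i-1}})}+p_i\|D_i\tilde Y\|^2_{L^2(\ell_{p_i})}.$$
Since $\mathbb E_i\tilde Y\to\tilde Y$ in $L^2(\ell_2)$, it follows that
$$\|Y\|^2_{L^2(\ell_\infty)}\le\sum_{i\ge0}p_i\|D_i\tilde Y\|^2_{L^2(\ell_{p_i})}. \tag{3.9}$$

On the band $2^{a-2}\le|\xi|\le2^{a-1}$, the functions $\xi^{\pm1}$ agree with Fourier transforms of kernels of $L^1(\mathbb R)$ norm at most $C2^{\pm a}$. This follows by using a smooth cutoff and scaling. So the derivative and the primitive of $Y_a$ along $v$ have norms at most $C2^a\|Y_a\|$ and $C2^{-a}\|Y_a\|$, respectively, in every $L^2(\ell_p)$, with $C$ independent of $p$. In these norms, the fundamental theorem of calculus gives
$$\|\tilde Y_a-\mathbb E_i\tilde Y_a\|\le C2^{a-i}\|Y_a\|,\qquad\|\mathbb E_i\tilde Y_a\|\le C2^{i-a}\|Y_a\| .$$
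Hence $\|D_i\tilde Y_a\|\le C2^{-|i-a|}\|Y_a\|$.

We also have $a^{1/p_i}\le e(1+|i-a|)^{1/2}$ and $p_i\le p_a(1+|i-a|)$. By (3.8),
$$\sqrt{p_i}\,\|D_i\tilde Y\|_{L^2(\ell_{p_i})}\le C\sum_a2^{-|i-a|}(1+|i-a|)\sqrt{p_a}\,\|f_a\| .$$
Young's inequality bounds (3.9) by $C\sum_ap_a\|f_a\|^2$. Since $p_a\le C\mathcal L(|\xi|)$ on the spectrum of $f_a$, this proves (3.6).

**Step 5.** We deduce convergence.

For $g=0$ we have $R^*b=Kz$ and $z\perp\ker K$. By Lemma 3.1(i), $z-x_n=\mathbb EP_n(K)z$. The maximal bounds hold for the sequence of operators $\mathbb EP_n(K)$. They extend beyond polynomials by approximation for finite maxima, followed by monotone convergence.

If $z'$ is a Fourier partial sum of $z$, then $\mathbb EP_n(K)z'\to0$ uniformly by Lemma 3.1(ii). Hence
$$\big\|\limsup_n|x_n-z|\big\|\le\big\|\sup_n|\mathbb EP_n(K)(z-z')|\big\| .$$
Under either hypothesis the right side can be made arbitrarily small. ∎

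Combining Theorem 3.4 with Theorem 3.3 for $\lambda=0$, we obtain the following.

**Corollary 3.5.** *Let $g=0$ and fix admissible parameters. The sequence (1.2) converges almost everywhere for every solvable problem (1.1) if and only if $v\in\mathbb Q^d$. For every other $v$, the weight $\mathcal L$ is an exact Weyl multiplier.*

## 4. Application

In this section the penalty is arbitrary, and the parameters have the form

$$\kappa\in[0,1),\qquad r_n=r\in(0,1),\qquad\beta_n=\beta\in[0,1],\qquad\alpha_n=\frac{\alpha}{n+n_0}\le1, \tag{4.1}$$

where $\alpha>0$ and $n_0\ge0$. This includes the values of $\kappa,\alpha_n,\beta_n$ used for deblurring in [3].

### 4.1. Application to the convex minimization problem

**Theorem 4.1.** *Let $g$ be proper, convex and lower semicontinuous, and suppose that (1.1) is solvable, with least norm solution $z$. Assume (4.1). If $s>0$ on the spectrum of $z$ and*
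$$\sum_{s(m)>0}\mathcal L(1/s(m))^2\,|\hat z(m)|^2<\infty, \tag{4.2}$$
*then the sequence (1.2) converges to $z$ almost everywhere.*

*Proof.* We use the equivalent inner product $\langle x,y\rangle_*=\langle(Id-rK)x,y\rangle$, as in the surrogate functionals of [1]. Gradients refer to this inner product. The optimality condition shows that $S_rx$ is the minimizer in
$$\phi(x)=\min_w\big\{r(\Phi(w)-\Phi(z))+\tfrac12\|w-x\|_*^2\big\}.$$
Thus $\phi$ is a Moreau envelope [16]. It is convex, $\phi\ge0=\phi(z)$, and its gradient is $G=Id-S_r$. Both $G$ and $S_r$ are nonexpansive for $\|\cdot\|_*$. Since $\Phi(w)-\Phi(z)\ge\frac12\|R(w-z)\|^2$,
$$\phi(x)\ge\tfrac12r(1-r)\|R(x-z)\|^2. \tag{4.3}$$

Put $\nu=1+\beta$ and $\gamma_n=(1-\kappa)\alpha_n$. Let $u(\gamma)$ minimize $\Psi_\gamma=\nu\phi+\frac\gamma2\|\cdot\|_*^2$, and put $u_n=u(\gamma_n)$. Then $\|u(\gamma)\|_*\le\|z\|_*$ and $\nu Gu(\gamma)=-\gamma u(\gamma)$. For $0<\gamma'<\gamma$, monotonicity of $G$ gives
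$$\|u(\gamma')-u(\gamma)\|_*^2\le\frac{\gamma-\gamma'}{\gamma+\gamma'}\big(\|u(\gamma')\|_*^2-\|u(\gamma)\|_*^2\big). \tag{4.4}$$
In particular, $\delta_n=\|u_n-u_{n-1}\|_*$ satisfies $\sum n\delta_n^2<\infty$.

**Step 1.** We compare $u_n$ with the implicit sequence $w_1=0$, $w_n=w_{n-1}-\nabla\Psi_{\gamma_n}(w_n)$.

Put
$$d_n=\|w_n-u_n\|_*,\qquad\eta_n=\|w_n-w_{n-1}\|_*,\qquad e_n=\Psi_{\gamma_n}(w_n)-\Psi_{\gamma_n}(u_n)\ge\tfrac12\gamma_nd_n^2 .$$
By convexity,
$$e_n\le\langle w_{n-1}-w_n,w_n-u_n\rangle_*\le(d_{n-1}+\delta_n)d_n-d_n^2\le\tfrac12(d_{n-1}^2-d_n^2)+\tfrac12e_n+\delta_n^2/\gamma_n .$$
So $\{d_n\}$ is bounded, $\sum e_n<\infty$ and $\sum d_n^2/n<\infty$.

Convexity also gives $\Psi_{\gamma_n}(w_n)+\eta_n^2\le\Psi_{\gamma_n}(w_{n-1})$. Therefore
$$e_n+\eta_n^2\le e_{n-1}+\tfrac12(\gamma_{n-1}-\gamma_n)\big(\|u_n\|_*^2-\|w_{n-1}\|_*^2\big).$$
Comparing $w_{n-1}$ with the minimizer of $\Psi_{2\gamma_{n-1}}$ gives
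$$\|w_{n-1}\|_*^2\ge\|u(2\gamma_{n-1})\|_*^2-2e_{n-1}/\gamma_{n-1}.$$
Hence
$$ne_n+n\eta_n^2\le(n-1)e_{n-1}+Ce_{n-1}+\frac Cn\big(\|u_n\|_*^2-\|u(2\gamma_{n-1})\|_*^2\big).$$
For large $j$ and $2^j\le n<2^{j+1}$, the last bracket is at most $\|u_{2^{j+1}}\|_*^2-\|u_{2^{j-2}}\|_*^2$. These differences are summable in $j$, so $\sum n\eta_n^2<\infty$.

By the Cauchy–Schwarz inequality, $\sum(d_n+d_{n-1})(\eta_n+\delta_n)<\infty$. Lemma 2.6 shows that $w_n-u_n\to0$ almost everywhere.

**Step 2.** We prove that $\mu_n^2=\beta\|Gx_n\|_*^2+\|Gy_n\|_*^2$ satisfies $\sum_{n\ge N}\mu_n^2\le C/N$.

We have $\|x_{n+1}-z\|_*\le(1-\gamma_n)\|x_n-z\|_*+\gamma_n\|z\|_*$. So the iterates are bounded, and $\|x_{n+1}-S_ry_n\|_*\le C/n$. The descent lemma and $\|GS_ry_n\|_*\le\|Gy_n\|_*$ give
$$\phi(x_{n+1})\le\phi(y_n)-\tfrac14\|Gy_n\|_*^2+\frac C{n^2}\le\phi(x_n)-\tfrac14\mu_n^2+\frac C{n^2}. \tag{4.5}$$

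Since $\phi$ is convex with 1-Lipschitz gradient, $\langle Gy,y-z\rangle_*\ge\phi(y)+\frac12\|Gy\|_*^2$. It follows that
$$\|x_{n+1}-z\|_*^2\le\|x_n-z\|_*^2-2\phi(y_n)+C/n .$$
Together with (4.5), this gives $\sum_{N<n\le2N}\phi(x_n)\le C$. Thus $\phi(x_n)\le C/N$ for some $n\in(N,2N]$. Summing (4.5) from that index proves the claim.

**Step 3.** We prove that $h_n=x_{n+1}-w_n\to0$ almost everywhere.

The sequence $\{h_n\}$ is bounded. With $V_n=\beta Gx_n+Gy_n$, we have $x_{n+1}=(1-\gamma_n)x_n-(1-\alpha_n)V_n$. Hence
$$h_n-h_{n-1}=-\gamma_n(x_n-w_n)-\beta(Gx_n-Gw_n)-(Gy_n-Gw_n)+\alpha_nV_n. \tag{4.6}$$

Put $\xi_n=\mu_n+\eta_n+1/n$, so that $\sum_{n\ge N}\xi_n^2\le C/N$. The vectors $\beta Gx_n$, $Gy_n$, $Gw_n$, $x_{n+1}-x_n$ and $x_{n+1}-y_n$ all have norm at most $C\xi_n$. Pair (4.6) with $h_n$, and use monotonicity of $G$ at the pairs $(x_n,w_n)$ and $(y_n,w_n)$. We obtain
$$(1+2\gamma_n)\|h_n\|_*^2\le\|h_{n-1}\|_*^2+C\xi_n^2 .$$

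Fix $0<\delta<\min\{1,2(1-\kappa)\alpha\}$. Then $\sum n^\delta\xi_n^2<\infty$, and $(n-1)^\delta(1+2\gamma_n)\ge n^\delta$ for large $n$. Hence $\|h_n\|\le Cn^{-\delta/2}$. Moreover, $\|h_n-h_{n-1}\|\le C\xi_n$ and $\sum_{N\le n<2N}\xi_n\le C$. So Lemma 2.6 applies.

Without using (4.2), we have shown that
$$x_{n+1}-u_n\to0\quad\text{almost everywhere.} \tag{4.7}$$

**Step 4.** We prove that $u_n\to z$ almost everywhere.

Put $U_j=u_{2^j}$. We have
$$\sum_j\Big\|\max_{2^j<n\le2^{j+1}}|u_n-U_j|\Big\|^2\le C\sum_nn\delta_n^2<\infty,$$
so it suffices to treat $\{U_j\}$.

Let $y=z-u(\gamma)$. From $\Psi_\gamma(u(\gamma))\le\Psi_\gamma(z)$ we get
$$2\nu\phi(u(\gamma))+\gamma\|y\|_*^2\le2\gamma\langle z,y\rangle_* .$$
By (4.3), $\|(K+\gamma)^{1/2}y\|^2\le C\gamma\langle z,y\rangle_*$. Also $\langle z,y\rangle_*\le\|(K+\gamma)^{-1/2}z\|\,\|(K+\gamma)^{1/2}y\|$. Thus
$$\langle z,y\rangle_*\le C\gamma\|(K+\gamma)^{-1/2}z\|^2 .$$

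Both $\|y\|_*^2$ and $\|z\|_*^2-\|u(\gamma)\|_*^2$ are at most $2\langle z,y\rangle_*$. So $a_j=\|z\|_*^2-\|U_j\|_*^2$ satisfies
$$a_j+\|U_j-z\|^2\le C\sum_m\frac{|\hat z(m)|^2}{1+2^js(m)} .$$
For $0<s\le1$ we have $\sum_{k\ge0}(k+1)/(1+2^{2^k}s)\le C\mathcal L(1/s)^2$. Therefore (4.2) gives
$$\sum_k\|U_{2^k}-z\|^2<\infty,\qquad\sum_k(k+1)a_{2^k}<\infty .$$
The first bound shows that $U_{2^k}\to z$ almost everywhere. By (4.4), Lemma 2.5 and summation by parts, the second gives
$$\sum_k\Big\|\max_{2^k\le j\le2^{k+1}}|U_j-U_{2^k}|\Big\|^2\le C\sum_k(k+1)^2(a_{2^k}-a_{2^{k+1}})<\infty .$$
Hence $U_j\to z$ almost everywhere. ∎

For general penalties the square cannot be removed. The proof adapts Menshov's example of a divergent orthogonal series (see [14]), placing it at frequencies where $K$ is negligible.

**Theorem 4.2.** *Let $v\notin\mathbb Q^d$, assume (4.1), and let $W=o(\mathcal L^2)$ be a weight. There are $b\in H$ and a continuous convex quadratic function $g$ such that (1.1) has least norm solution $z\in H_W$, but $\{x_n(t)\}$ is unbounded for almost every $t$.*

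*Proof.* As before, we may assume that $d=1$ and $v$ is irrational. We keep the notation $G,\nu,\gamma_n,u_n$.

**Step 1.** We construct one block.

For large odd $N$, put $p=N^{4N}$ and
$$\varphi_k(t)=\frac{\sin(\pi Nt)\cos(2\pi pt)}{N\sin\pi(t-k/N)}\quad(1\le k\le N),\qquad Z_N=\sum_{k=1}^N\varphi_k .$$
Up to sign, the $\varphi_k$ are modulated translates of a normalized Dirichlet kernel. They are orthogonal, $|\varphi_k|\le1$ and $\|Z_N\|\le1$. They belong to the space $H_N$ of real polynomials with spectrum in $\big||m|-p\big|\le N$. On $H_N$ we have $\|\cdot\|_\infty\le C\sqrt N\|\cdot\|$ and $\|K\|\le Cp^{-2}$.

For $0<t<1$, the terms with $k<Nt$ have the same sign, so
$$\Big|\sum_{k<Nt}\varphi_k(t)\Big|\ge\frac1\pi|\sin(\pi Nt)\cos(2\pi pt)|\log(Nt). \tag{4.8}$$

Define $\Gamma\ge0$ on $H_N$ by requiring that $B_0=\nu(Id-(Id+r\Gamma)^{-1})$ satisfy $B_0\varphi_k=N^{-4k}\varphi_k$ and vanish on the orthogonal complement of these functions. Put
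$$B=\nu r(Id+r\Gamma)^{-1}(\Gamma+K),\qquad\Pi_\gamma=B(\gamma+B)^{-1}.$$
The operator $B$ is injective on $H_N$, and $\|B-B_0\|\le Cp^{-2}$. It equals $\nu G$ for the penalty $\frac12\langle\Gamma x,x\rangle$ with $b=0$, so it is monotone for $\langle\cdot,\cdot\rangle_*$. Hence $\|(\gamma+B)^{-1}\|\le C/\gamma$. The resolvent identity gives $\|\Pi_\gamma-B_0(\gamma+B_0)^{-1}\|\le Cp^{-2}/\gamma$.

We conclude that:

- (a) $\|\Pi_\gamma Z_N-\sum_{i\le k}\varphi_i\|_\infty\le C/N$ if $0\le k\le N$ and $\gamma$ is within a factor $2$ of $N^{-4k-2}$;
- (b) $\Pi_\gamma Z_N\to Z_N$ uniformly as $\gamma\to0$;
- (c) $\|\Pi_\gamma Z_N\|_\infty\le CN^{-7/2}/\gamma$.

**Step 2.** We add the blocks.

Choose odd $N_j$ inductively, and put $p_j=N_j^{4N_j}$ and $c_j=j^5/\log N_j$. Since $W(2N^{4N})=o(\log^2N)$, we can arrange that
$$N_{j+1}\ge p_j^2,\qquad\sum_jc_j<\infty,\qquad\sum_jc_j^2W(2p_j)<\infty .$$
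By (b), we can also require $\|\Pi_\gamma Z_{N_i}-Z_{N_i}\|_\infty\le1$ whenever $i<j$ and $\gamma\le2N_j^{-2}$.

Let $\Gamma$ be the direct sum of the block operators, extended by zero. It is bounded. Put
$$z=\sum_jc_jZ_{N_j}\in H_W,\qquad b=Rz,\qquad g(x)=\tfrac12\langle\Gamma(x-z),x-z\rangle .$$
Then $z$ is the least norm solution and $\nu Gx=B(x-z)$. So $u_n=\Pi_{\gamma_n}z$.

Almost every $t\in(0,1)$ satisfies $\sum_jc_j|Z_{N_j}(t)|<\infty$. By the Borel–Cantelli lemma, it also satisfies $|\sin(\pi N_jt)\cos(2\pi p_jt)|\ge j^{-4}$ for all large $j$. For such $t$ and $j$, let $k$ be the largest integer less than $N_jt$. Choose $n$ with $\gamma_n$ within a factor $2$ of $N_j^{-4k-2}$.

The blocks with $i<j$ contribute at most $\sum_ic_i(|Z_{N_i}(t)|+1)$ to $|u_n(t)|$. Since $1/\gamma_n\le p_j^2$, the blocks with $i>j$ contribute at most $C\sum_ic_i$, by (c). By (a) and (4.8), the $j$th block has absolute value at least $j/(2\pi)-C$ for large $j$. So $\{u_n(t)\}$ is unbounded, and (4.7) completes the proof. ∎

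### 4.2. Application to image restoration problems

Call $v\ne0$ *Diophantine* if there are $c_0,A>0$ such that $\operatorname{dist}(m\cdot v,\mathbb Z)\ge c_0|m|^{-A}$ whenever $m\cdot v\ne0$. Almost every $v$ has this property. So does a horizontal motion of irrational algebraic length.

**Corollary 4.3.** *Let $v$ be Diophantine and assume (4.1). Then $\mathcal L^2$ is an exact Weyl multiplier for the class of all solvable problems (1.1). In particular, for the $L^1$ and total variation penalties, $x_n\to z$ almost everywhere whenever the least norm solution $z$ belongs to a Sobolev space $H^\sigma(\mathbb T^d)$ with $\sigma>0$.*

*Proof.* We have $1/s(m)\le C(1+|m|)^{2A+2}$, so $\mathcal L(1/s(m))\le C\mathcal L(|m|)$. Also $v\notin\mathbb Q^d$. Apply Theorems 4.1 and 4.2. ∎

**Remark 4.4.** In Theorem 3.3 the mean square error tends to zero, so a signal to noise ratio does not detect the divergence. On a fixed finite pixel grid, norm convergence implies convergence at every pixel. The divergence belongs to the continuum model.

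## 5. Conclusion

For periodic motion blur, norm convergence of the iteration (1.2) can coexist with divergence at almost every point, even for a continuous and nearly constant solution. Without a penalty this occurs exactly when $v\notin\mathbb Q^d$, and the exact Weyl multiplier is then $\log\log$. For Diophantine $v$ and the parameters (4.1), the exact multiplier over all convex penalties is $(\log\log)^2$. In that setting, the threshold for the particular penalty $\lambda\|\cdot\|_1$ with $\lambda>0$ lies between these two weights. We have not determined it.

## References

[1] I. Daubechies, M. Defrise, C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Comm. Pure Appl. Math. 57 (2004) 1413–1457.

[2] P.L. Combettes, V.R. Wajs, Signal recovery by proximal forward-backward splitting, Multiscale Model. Simul. 4 (2005) 1168–1200.

[3] D. Kitkuan, W. Kumam, Convergence results on splitting operator for convex minimization problem and its applications, Thai J. Math. 20 (1) (2022) 461–486.

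[4] I.M. Johnstone, M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, Ann. Statist. 32 (2004) 1781–1804.

[5] E.M. Stein, On the maximal ergodic theorem, Proc. Natl. Acad. Sci. USA 47 (1961) 1894–1897.

[6] D.L. Burkholder, Semi-Gaussian subspaces, Trans. Amer. Math. Soc. 104 (1962) 123–131.

[7] V.F. Gaposhkin, Criteria for the strong law of large numbers for some classes of second-order stationary processes and homogeneous random fields, Theory Probab. Appl. 22 (1977) 286–310.

[8] E.M. Nikishin, P.L. Ul'yanov, On absolute and unconditional convergence, Uspekhi Mat. Nauk 22 (3) (1967) 240–242.

[9] G.A. Karagulyan, On unboundedness of maximal operators for directional Hilbert transforms, Proc. Amer. Math. Soc. 135 (2007) 3133–3141.

[10] L. Grafakos, P. Honzík, A. Seeger, On maximal functions for Mikhlin–Hörmander multipliers, Adv. Math. 204 (2006) 363–378.

[11] C. Demeter, F. Di Plinio, Logarithmic $L^p$ bounds for maximal directional singular integrals in the plane, J. Geom. Anal. 24 (2014) 375–416.

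[12] E.M. Stein, Topics in Harmonic Analysis Related to the Littlewood–Paley Theory, Princeton University Press, Princeton, 1970.

[13] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.

[14] B.S. Kashin, A.A. Saakyan, Orthogonal Series, American Mathematical Society, Providence, 1989.

[15] M.G. Cowling, Harmonic analysis on semigroups, Ann. of Math. 117 (1983) 267–283.

[16] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.
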